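# Generalized monotonicity on thin sets and generalized convexity of locally Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be an open convex subset of a real Banach space of dimension at least two. A set $D\subset K$ *tests (quasi) convexity* if every locally Lipschitz function whose Clarke subdifferential is (quasi) monotone on $D$ is (quasi) convex on $K$. We attach to $D$ a geometrically defined cone of free vectors. We prove that $D$ tests convexity if this cone spans a dense subspace, and that $D$ tests quasi convexity if the cone meets every open wedge. For countable grids of lines both conditions are also necessary. Under the wedge condition, sharp pseudo convexity on $K$ is equivalent to strong pseudo monotonicity on $D$, with the same constant. In the plane we determine all sets that test convexity and all sets that test quasi convexity. Neither planar description remains valid in $\mathbb R^3$.

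*Keywords:* Quasi convexity; Quasi monotonicity; Sharp pseudo convexity; Clarke subdifferential; Exceptional sets

## 1. Introduction

Generalized convexity of a non-differentiable function is usually verified through generalized monotonicity of its subdifferential. For a locally Lipschitz function $f$ on an open convex set $K$, Fan, Liu and Gao [8, Theorems 3.2, 3.4, 4.2, 5.2] matched convexity, strong convexity, sharp pseudo convexity and quasi convexity with monotonicity properties of the Clarke subdifferential $\partial^cf$. The criteria for convexity and quasi convexity are known for lower semicontinuous functions as well [4,7,14]. A subdifferential criterion for strong quasi convexity with the exact modulus appeared recently in [15]. All these criteria use the subdifferential at every point of the domain.

For lower semicontinuous functions no point can be spared, as one sees by lowering a non-zero linear functional at one point. For locally Lipschitz functions on $\mathbb R^n$ a null set can be discarded [6, Theorem 2.5.1], and the work of Preiss [18] shows that even some null sets support mean value estimates for all Lipschitz functions. László and Viorel [13] studied generalized monotonicity on self segment-dense sets. They assume that the operator is lower semicontinuous, which already excludes the subdifferential of $|t|$. A related problem asks when *local* convexity outside a closed set implies convexity [10,16,17]. Our hypothesis is different, since it compares all pairs of points of a set that may have empty interior.

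We ask on which sets $D\subset K$ the monotonicity conditions of [8] have to be checked. Our main result, Theorem 5.1, says that quasi monotonicity on $D$ suffices whenever the free vectors of $D$ (Definition 2.2) meet every open wedge. This condition is necessary for countable grids of lines, and for arbitrary sets in the plane. In $\mathbb R^n$ ($n\ge2$) or $\ell_p$ ($1\le p<\infty$), for example, the rational lines along which one coordinate varies test convexity but not quasi convexity. Those along which at most two coordinates vary test both. In $\mathbb R^3$ the latter grid does not determine the Clarke subdifferential of a general Lipschitz function by limits and convex hulls (Example 5.5). Thus the theorem reaches sets on which the mean value estimates mentioned above fail.

Section 2 introduces free vectors and proves a reconstruction principle. Section 3 treats convexity and strong convexity, and describes all planar sets that test convexity. Section 4 treats sharp pseudo convexity. Section 5 contains the main theorem and its converses. We do not obtain a description of arbitrary test sets in dimension three or more, and we make no claim about the strict notions of [8].

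## 2. Preliminaries

Throughout, $X$ is a real Banach space with $\dim X\ge2$, $K\subset X$ is non-empty, open and convex, $D\subset K$, and $f:K\to\mathbb R$ is locally Lipschitz. A *path* is a continuous piecewise affine map on $[0,1]$. We write $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. For compact $C\subset\mathbb R$ put
$$\varphi_C(t)=|C\cap(-\infty,t]|.$$
This function is $1$-Lipschitz and locally constant outside $C$.

We use the following facts from [6]. The Clarke derivative $f^0(x;v)$ is upper semicontinuous in $(x,v)$. As a function of $v$, it is the support function of the non-empty weak* compact convex set $\partial^cf(x)$, and it is $L$-Lipschitz if $f$ is $L$-Lipschitz near $x$. Along a path $\gamma$ one has $(f\circ\gamma)'\le f^0(\gamma;\gamma')$ almost everywhere.

**Definition 2.1.** A set-valued mapping $T$ into $X^*$ has one of the following properties *on $D$* if the stated condition holds for all $x,y\in D$, $\xi\in T(x)$ and $\eta\in T(y)$:

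(i) *monotone*: $\langle\xi-\eta,x-y\rangle\ge0$;

(ii) *strongly monotone with $\beta>0$*: $\langle\xi-\eta,x-y\rangle\ge\beta\|x-y\|^2$;

(iii) *strongly pseudo monotone with $\beta>0$*: $\langle\eta,x-y\rangle\ge0$ implies $\langle\xi,x-y\rangle\ge\beta\|x-y\|^2$;

(iv) *quasi monotone*: $\langle\eta,x-y\rangle>0$ implies $\langle\xi,x-y\rangle\ge0$.

The set $D$ *tests (quasi) convexity* if every locally Lipschitz $f$ with $\partial^cf$ (quasi) monotone on $D$ is (quasi) convex on $K$.

**Definition 2.2.** A vector $s\ne0$ is *free* for $D$ if the following holds. For every segment $[x,x+\lambda s]\subset K$ with $\lambda\in\mathbb R\setminus\{0\}$, every open $U\supset D$ and every $\varepsilon>0$, there is a path $\gamma$ in $K$ with
$$\gamma(0)=x,\qquad \int_0^1\|\gamma'(t)-\lambda s\|\,dt<\varepsilon,\qquad |\{t:\gamma(t)\notin U\}|<\varepsilon. \tag{2.1}$$
The set of free vectors is denoted by $\Sigma(D)$. It is stable under multiplication by non-zero scalars.

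Suppose that each segment in $K$ parallel to $s$ is a limit of segments $[x_n,x_n+v_n]\subset K$ almost all of whose points lie in $D$. Then $s$ is free: take
$$\gamma(t)=x_n+tv_n+\max\{1-nt,0\}(x-x_n)$$
with $n$ large. In particular, every non-zero vector is free if $D=K$, or if $X=\mathbb R^n$ and $K\setminus D$ is null.

**Definition 2.3.** (i) A *wedge* is a set $\{x:a(x)>0,\ b(x)>0\}$, where $a,b\in X^*$ are linearly independent.

(ii) A *direction set* is a subset of $X\setminus\{0\}$ stable under multiplication by non-zero scalars.

(iii) $D$ is a *grid with direction set $S$* if $S\subset\Sigma(D)$ and $D$ is covered by countably many lines, each parallel to a vector of $S$.

For example, in a separable space, take countably many directions and draw the lines in these directions through a countable dense set. Their union meets $K$ in a grid. Note also that a set meeting every wedge spans a dense subspace.

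If $D$ is dense in $K$, put
$$\sigma(x;v)=\inf_{\delta>0}\ \sup\{f^0(y;v):y\in D,\ \|y-x\|<\delta\}.$$
Then $\sigma\le f^0$, and $\sigma$ is upper semicontinuous in $x$ and sublinear in $v$. Hence $\sigma(x;\cdot)$ is the support function of a non-empty weak* compact convex set $T_D(x)\subset\partial^cf(x)$.

**Lemma 2.1.** *Let $D$ be dense in $K$ and $x,y\in K$. There are $x_n\to x$ and $y_n\to y$ in $D$ with*
$$f^0(x_n;y_n-x_n)\to\sigma(x;y-x),\qquad f^0(y_n;x_n-y_n)\to\sigma(y;x-y).$$
*Consequently, if $\partial^cf$ is (quasi) monotone on $D$, then $T_D$ is (quasi) monotone on $K$.*

**Proof.** Choose sequences that realize $\sigma(x;y-x)$ and $\sigma(y;x-y)$, and use the Lipschitz continuity of $f^0$ in the direction. Monotonicity says that the sum of $f^0(x_n;y_n-x_n)$ and $f^0(y_n;x_n-y_n)$ is non-positive. Quasi monotonicity says that their minimum is non-positive. Both conditions pass to the limit. □

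**Lemma 2.2.** *If $s\in\Sigma(D)$, then $D$ is dense in $K$ and $f^0(x;s)=\sigma(x;s)$ for all $x\in K$.*

**Proof.** A path satisfying (2.1) stays within $\varepsilon$ of the segment. If a closed ball $B\subset K$ missed $D$, then (2.1) would fail for $U=K\setminus B$ and a segment in the interior of $B$. So $D$ is dense.

Let $\alpha>\sigma(x;s)$. Choose a closed ball $B\subset K$ centred at $x$ such that $f$ is $L$-Lipschitz on $B$ and $f^0(\cdot\,;s)<\alpha$ on $D\cap B$. The open set
$$U=(K\setminus B)\cup\{y\in K:f^0(y;s)<\alpha\}$$
contains $D$. Let $[y,y+\lambda s]\subset\operatorname{int}B$ with $\lambda>0$, and take a path as in (2.1) for this segment. For small $\varepsilon$ it lies in $\operatorname{int}B$, and
$$f(\gamma(1))-f(y)\le\int_0^1\big(\lambda f^0(\gamma;s)+L\|\gamma'-\lambda s\|\big)dt\le\lambda\alpha+\lambda(L\|s\|+|\alpha|)\varepsilon+L\varepsilon .$$
Letting $\varepsilon\to0$ gives $f(y+\lambda s)-f(y)\le\lambda\alpha$. Hence $f^0(x;s)\le\alpha$. □

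The next lemma is Zajíček's cone argument for monotone operators [19]. For single-directional properties of quasi monotone operators, see also [5].

**Lemma 2.3.** *Let $T$ be a set-valued mapping from $A\subset\mathbb R^n$ to $\mathbb R^n$. For an open ball $B$ and $r\in\mathbb R$, put*
$$N(B,r)=\{x\in A:\ \exists\,p,q\in T(x)\ \ \forall u\in B,\ \ \langle p,u\rangle>r>\langle q,u\rangle\}.$$
*Suppose that $T$ is monotone, or that $T$ is quasi monotone and $r=0$. Then*
$$y-x\notin(0,\infty)B\qquad\text{for all }x,y\in N(B,r). \tag{2.2}$$
*Outside countably many Lipschitz hypersurfaces, $T(x)$ has at most one point if $T$ is monotone, and lies on a line through $0$ if $T$ is quasi monotone.*

**Proof.** If $y-x=\lambda u$ with $\lambda>0$ and $u\in B$, there are $p\in T(x)$ and $q\in T(y)$ with $\langle p,y-x\rangle>\lambda r>\langle q,y-x\rangle$. This contradicts the hypothesis. The cone condition (2.2) places $N(B,r)$ in a Lipschitz graph.

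Use only rational $r$ and balls with rational centre and radius. If $T(x)$ contains two points, then $x$ lies in some $N(B,r)$. If it contains two independent vectors, then $x$ lies in some $N(B,0)$. □

Lemma 2.2 recovers $f^0$ from $D$ only in the free directions. We now show that generalized monotonicity on $D$ supplies the other directions.

**Proposition 2.4.** *Assume one of the following:*

(a) *$\partial^cf$ is quasi monotone on $D$, and $\Sigma(D)$ meets every wedge;*

(b) *$\partial^cf$ is monotone on $D$, and $\Sigma(D)$ spans a dense subspace.*

*Then $f^0=\sigma$ on $K\times X$, that is, $\partial^cf=T_D$.*

**Proof.** Write $S=\Sigma(D)$, and fix $x\in K$, $v\ne0$ and $\varepsilon>0$. Choose an open ball $B\subset K$ about $x$ on which $f$ is $L$-Lipschitz and $\sigma(\cdot\,;v)<\sigma(x;v)+\varepsilon$.

*Step 1: reduction to finite dimension.* For a finite-dimensional subspace $Y\ni v$, let $Z_Y$ consist of the triples $(a,b_1,b_2)$ of elements of $X^*$ of norm at most $L$ such that:

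1. $b_1|_Y$ and $b_2|_Y$ are linearly dependent in case (a), and equal in case (b);
2. $a(s)\le\max\{b_1(s),b_2(s)\}$ for all $s\in S\cap Y$;
3. $a(v)\ge\max\{b_1(v),b_2(v)\}+\varepsilon$.

These sets are weak* compact and decrease as $Y$ increases. Suppose that some triple belongs to all of them.

In case (b), $b_1=b_2$. Since $S=-S$, we get $a=b_1$ on $S$, and hence on $X$. This contradicts condition 3.

In case (a), $b_i=\lambda_ib$ for some $b\ne0$, and $a(s)$ lies between $\lambda_1b(s)$ and $\lambda_2b(s)$ for each $s\in S$. Take $M>\max_i|\lambda_i|$. Then $S$ misses the set $\{a-Mb>0,\ a+Mb>0\}$. This set would be a wedge if $a$ and $b$ were independent, so $a=\lambda b$ for some $\lambda$. Since $b$ does not vanish identically on $S$, the number $\lambda$ lies between $\lambda_1$ and $\lambda_2$. This again contradicts condition 3.

By compactness, $Z_Y=\emptyset$ for some $Y$, which we now fix.

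*Step 2: slices parallel to $Y$.* Let $z\in B$. On the open convex set $\{y\in Y:z+y\in B\}$, consider
$$g(y)=f(z+y),\qquad T(y)=\{\xi|_Y:\xi\in T_D(z+y)\}.$$
By Lemma 2.1, $T$ is quasi monotone in case (a) and monotone in case (b).

By Lemma 2.3 and Rademacher's theorem, for almost every $y$ the function $g$ is differentiable at $y$ and $T(y)=[b_1|_Y,b_2|_Y]$, where $b_1,b_2\in T_D(z+y)$ satisfy condition 1. Extend $g'(y)$ to $a\in X^*$ of norm at most $L$. For $s\in S\cap Y$, Lemma 2.2 gives
$$a(s)\le f^0(z+y;s)=\sigma(z+y;s)=\max\{b_1(s),b_2(s)\}.$$
So condition 2 holds, and condition 3 must fail. Thus, for almost every $y$,
$$g'(y)v<\sigma(z+y;v)+\varepsilon<\sigma(x;v)+2\varepsilon .$$
By Fubini's theorem and the continuity of $g$,
$$f(z+tv)-f(z)\le t(\sigma(x;v)+2\varepsilon)$$
whenever $t>0$ and $z+tv\in B$. Since $z\in B$ was arbitrary, $f^0(x;v)\le\sigma(x;v)+2\varepsilon$. □

## 3. Convexity and monotonicity on a subset

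We begin with a criterion valid in every Banach space, and then solve the planar problem completely. Recall that $f$ is *strongly convex with $\alpha>0$* if
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)-\alpha t(1-t)\|x-y\|^2$$
for all $x,y\in K$ and $t\in[0,1]$. The case $D=K$ of part (i) below is [8, Theorems 3.2 and 3.4].

**Theorem 3.1.** (i) *Let $\Sigma(D)$ span a dense subspace. Then $f$ is convex on $K$ if and only if $\partial^cf$ is monotone on $D$. It is strongly convex on $K$ with $\alpha$ if and only if $\partial^cf$ is strongly monotone on $D$ with $2\alpha$.*

(ii) *A grid tests convexity if and only if its direction set spans a dense subspace.*

**Proof.** (i) The "only if" parts are classical. Conversely, let $\alpha\ge0$ and suppose that
$$f^0(x;y-x)+f^0(y;x-y)\le-2\alpha\|x-y\|^2$$
for $x,y\in D$. By Lemma 2.1 and Proposition 2.4, this holds for all $x,y\in K$. For a unit vector $u$, the derivative of $t\mapsto f(x+tu)-\alpha t^2$ is therefore non-decreasing on the set where it exists. So this function is convex, as required.

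(ii) Sufficiency follows from (i). If some $a\in X^*\setminus\{0\}$ vanishes on the direction set, then $a(D)$ is countable. Choose a compact $C\subset a(K)\setminus a(D)$ with $|C|>0$. The function $\varphi_C\circ a$ is constant near each point of $D$, but it is not convex on $K$. □

**Definition 3.1.** $D$ is *locally rigid* if, for every open ball $V\subset K$, each locally Lipschitz $h:V\to\mathbb R$ with $\partial^ch=\{0\}$ on $D\cap V$ is constant.

**Theorem 3.2.** *Let $X=\mathbb R^2$. An arbitrary set $D\subset K$ tests convexity if and only if it is locally rigid.*

**Proof.** Suppose that $D$ tests convexity. Let $V$ and $h$ be as in Definition 3.1, and let $\psi\in C_c^\infty(V)$. Extend $\psi h$ and $h\nabla\psi$ by zero. The field $h\nabla\psi$ is $M$-Lipschitz for some $M$, and $\partial^c(\psi h)=\{h\nabla\psi\}$ on $D$. Hence both functions $\frac M2\|x\|^2\pm\psi h$ have subdifferentials that are monotone on $D$, so both are convex.

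Convex functions with a differentiable sum are $C^1$. As $\psi$ is arbitrary, every admissible $h$ is $C^1$. In particular, $D$ meets every ball in $K$, since otherwise every Lipschitz function on that ball would be admissible. Thus the continuous field $\nabla h$ vanishes on a dense set, and $h$ is constant.

Conversely, let $D$ be locally rigid, hence dense, and let $\partial^cf$ be monotone on $D$. Put
$$c(x,v)=f^0(x;v)+f^0(x;-v),\qquad \ell(\gamma)=\int_0^1c(\gamma,\gamma')\,dt .$$
Here $c(x,v)$ is the width of $\partial^cf(x)$ in the direction $v$. It is upper semicontinuous, and it is a seminorm in $v$.

*Step 1: any two points of an open rectangle $V\subset K$ are joined in $V$ by paths with arbitrarily small $\ell$.* Fix $p\in V$, and let $h(q)$ be the infimum of $\ell$ over paths in $V$ from $p$ to $q$. Then $h$ is locally Lipschitz and $h^0\le c$. So $\partial^ch=\{0\}$ on $(D\cap V)\setminus J$, where
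$$J=\{x\in D\cap V:\partial^cf(x)\text{ is not a singleton}\}.$$

We claim that $h(J)$ is null. By Lemma 2.3, applied to $\partial^cf$ on $D$, the set $J$ is covered by countably many Lipschitz curves $g:\mathbb R\to\mathbb R^2$. Suppose that $g(t)\in J$, that $g'(t)$ exists, and that $c(g(t),g'(t))>0$. Then $g'(t)\in B$ and $g(t)\in N(B,r)$ for some rational $B$ and $r$. By (2.2), $g(t')\notin N(B,r)$ for all $t'>t$ close to $t$. Hence there are only countably many such $t$.

It follows that $(h\circ g)'=0$ at all points of $g^{-1}(J)$ outside a null set. A locally Lipschitz function of one variable maps null sets, and the set of its critical points, to null sets. This proves the claim.

If $h$ were not constant, we could choose a compact $C\subset h(V)\setminus h(J)$ with $|C|>0$. The non-constant function $\varphi_C\circ h$ would be constant near each point of $J$. Its subdifferential would also be $\{0\}$ on $(D\cap V)\setminus J$. This contradicts local rigidity, so $h\equiv0$.

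*Step 2: $\nabla f\in T_D$ almost everywhere.* By Lemmas 2.1 and 2.3, $T_D$ is monotone and $T_D(x)=\{\tau(x)\}$ for almost every $x$. A monotone mapping on an open subset of $\mathbb R^n$ has locally bounded variation [2, Section 5]. Thus the total variation $\mu$ of the distribution $\operatorname{curl}\tau$ is a locally finite measure.

At almost every $x_0$, the function $f$ is differentiable, $T_D(x_0)$ is a singleton, and $\mu(B(x_0,r))=O(r^2)$. Fix such a point. After a translation, a rotation and the subtraction of a linear function, we have
$$x_0=0,\qquad \tau(0)=0,\qquad \nabla f(0)=(\lambda,0).$$
We must show that $\lambda=0$. By the upper semicontinuity of $\sigma$,
$$m(r):=\sup\{\|\xi\|:\xi\in T_D(x),\ \|x\|\le3r\}\to0\qquad(r\to0).$$

For small $r$, Step 1 gives a path in $(-2r,2r)\times(-r,r)$ from $(-r,0)$ to $(r,0)$ with $\ell<r^2$. Erase its loops and pass to a subarc. We obtain a simple path $\gamma$, with $\ell(\gamma)<r^2$, that crosses the square $Q=(-r,r)^2$ from a point $p$ of its left side to a point $q$ of its right side. Together with an arc of $\partial Q$, it bounds a polygon in $Q$.

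Let $f_\delta$ and $\tau_\delta$ be standard mollifications, with $\delta<r$. Green's formula gives a bound independent of the length of $\gamma$:
$$\Big|\int_\gamma\tau_\delta\cdot dx\Big|\le8r\,m(r)+\mu(B(0,3r)).$$
Moreover, $|\langle\nabla f-\tau,v\rangle|\le c(\cdot\,,v)$ almost everywhere. The upper semicontinuity of $c$ and Fatou's lemma for bounded functions give
$$\limsup_{\delta\to0}\Big|\int_\gamma(\nabla f_\delta-\tau_\delta)\cdot dx\Big|\le\ell(\gamma)<r^2 .$$
Hence $f(q)-f(p)=o(r)$. Differentiability gives $f(q)-f(p)=2\lambda r+o(r)$, so $\lambda=0$.

We now have $\langle\nabla f,v\rangle\le\sigma(\cdot\,;v)$ almost everywhere. Since $\sigma$ is upper semicontinuous, $f^0\le\sigma$. So $\partial^cf=T_D$ is monotone on $K$, and $f$ is convex. □

**Corollary 3.3.** *In any $X$, if $E\subset K$ is relatively closed and totally disconnected, then $K\setminus E$ tests convexity.*

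**Proof.** Restricting $f$ to an affine plane does not increase its Clarke derivative along that plane. So it suffices to treat $X=\mathbb R^2$. There $E$ is zero-dimensional, and its complement in each disc in $K$ is open, dense and connected [11, Chapter IV]. Hence $K\setminus E$ is locally rigid. □

In contrast, *local* convexity of a Lipschitz function outside such a set does not imply convexity [16].

We next show that Theorem 3.2 cannot be extended to higher dimensions. The construction prescribes a gradient with non-zero curl, in the spirit of Alberti [1]. It uses the Legendrian approximation theorem: every knot in a contact $3$-manifold can be uniformly approximated by smooth knots tangent to the contact planes [9, Theorem 3.3.1].

**Theorem 3.4.** *If $\dim X\ge3$, then $K$ contains a locally rigid set that does not test convexity.*

**Proof.** First let $K=X=\mathbb R^3$ and $F(x)=(-x_2,x_1,0)$. List the pairs of distinct rational points as $(p_k,q_k)$, each pair occurring infinitely often. Start with $h_0=0$ and $\Gamma_0=\emptyset$. We construct smooth functions $h_k$ and increasing sets $\Gamma_k$, each a finite union of disjoint compact smooth arcs. With $G_k=\nabla h_k-F$, we require:

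1. $G_k=0$ on $\Gamma_k$, and everywhere $|h_k-h_{k-1}|\le2^{-k}$ and $\|G_k\|\le\|G_{k-1}\|+2^{-k}$;
2. $p_k$ is joined to $q_k$, within distance $2^{-k}$ of $[p_k,q_k]$, by arcs of $\Gamma_k$ and by segments of total length less than $2^{-k}$.

The projection of $\Gamma_{k-1}$ along $q_k-p_k$ has zero area. So an arbitrarily small translation of $[p_k,q_k]$ gives a segment $I$ disjoint from $\Gamma_{k-1}$. Add to $h_{k-1}$ the function $\lambda x_3$ times a cut-off function that equals $1$ near $I$ and has compact support disjoint from $\Gamma_{k-1}$. By Sard's theorem, there are arbitrarily small $\lambda$ for which the resulting function $h$ has only finitely many zeros of $\partial_3h$ on $I$.

Put $G=\nabla h-F$ and $\omega=G\cdot dx$. Then
$$\omega\wedge d\omega=-2\,\partial_3h\;dx_1\wedge dx_2\wedge dx_3 .$$
Delete from $I$ short open intervals about the zeros. The remaining segments have thin disjoint neighbourhoods, missing $\Gamma_{k-1}$, on which $\omega$ is a contact form. In each neighbourhood, approximate a knot through the two ends of the segment by a Legendrian knot. Keep a subarc whose ends are close to those of the segment. Let $\Gamma$ be the union of these arcs. Then $\Gamma_k=\Gamma_{k-1}\cup\Gamma$ satisfies condition 2.

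Since $G$ is normal to $\Gamma$, there is a smooth $u$ near $\Gamma$ with $u=0$ and $\nabla u=G$ on $\Gamma$. Indeed, take $u(x)=\langle G(\pi x),x-\pi x\rangle$, where $\pi$ is the nearest point projection onto the knots. Choose a cut-off function $0\le\chi\le1$, equal to $1$ near $\Gamma$, with compact support in $\{\|\nabla u-G\|<\varepsilon\}\setminus\Gamma_{k-1}$. Set
$$h_k=h-\delta\chi\tanh(u/\delta),\qquad\theta=\chi\cosh^{-2}(u/\delta)\in[0,1].$$
Then
$$G_k=(1-\theta)G+\theta(G-\nabla u)-\delta\tanh(u/\delta)\nabla\chi .$$
So condition 1 holds if $\lambda$, $\varepsilon$ and then $\delta$ are small enough.

Let $h_\infty=\lim h_k$ and $\Gamma_\infty=\bigcup\Gamma_k$. For $j\ge k$ we have $\|\nabla h_j-F\|\le\|G_k\|+2^{-k}$. Hence $h_\infty$ is locally Lipschitz, and $\partial^ch_\infty(x)$ lies within $2^{-k}$ of $F(x)$ for $x\in\Gamma_k$. Letting $k\to\infty$ gives $\partial^ch_\infty=\{F\}$ on the dense set $\Gamma_\infty$. This mapping is monotone, because $\langle F(x)-F(y),x-y\rangle=0$.

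If $h_\infty$ were convex on a ball, density would give $h_\infty(y)-h_\infty(x)\ge\langle F(x),y-x\rangle$ throughout that ball. Exchanging $x$ and $y$ would force equality. Then $F$ would be constant on the ball, which is false.

A locally Lipschitz function on a ball $V$ with subdifferential $\{0\}$ on $\Gamma_\infty\cap V$ is constant on each arc of $\Gamma_k$ contained in $V$. By condition 2, it takes equal values at all rational points of $V$. So $\Gamma_\infty$ is locally rigid.

In general, write $X=\mathbb R^3\oplus W$ with projection $P$ onto $\mathbb R^3$, and take $D=K\cap P^{-1}(\Gamma_\infty)$ and $f=h_\infty\circ P$. Then $\partial^cf$ is monotone on $D$, and $f$ is not convex. On a small product of balls $V_1\times V_2$, a function with subdifferential $\{0\}$ on $D$ is constant on every $V_1\times\{w\}$. It is also constant on $\{p\}\times V_2$ for $p\in\Gamma_\infty\cap V_1$. Thus $D$ is locally rigid. □

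## 4. Pseudo convexity and pseudo monotonicity on a subset

Strong pseudo monotonicity does not pass to limits directly, because its premise is a non-strict inequality. We show that it can nevertheless be checked on $D$ with no loss in the constant.

**Definition 4.1.** $f$ is *sharply pseudo convex on $K$ with $\beta>0$* if, for all $x,y\in K$, $\eta\in\partial^cf(y)$ and $t\in[0,1]$,
$$\langle\eta,x-y\rangle\ge0\quad\text{implies}\quad f(x)\ge f(x+t(y-x))+\beta t(1-t)\|x-y\|^2 .$$

This is the form used in the proof of [8, Theorem 4.2]; the definition printed there has a sign misprint. For differentiable functions the notion comes from [12]. The equivalence of (ii) and (iii) below is [8, Theorem 4.2], and the new assertion is that (i) suffices.

**Theorem 4.1.** *Let $\Sigma(D)$ meet every wedge, and let $\beta>0$. The following are equivalent:*

(i) *$\partial^cf$ is strongly pseudo monotone on $D$ with $\beta$;*

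(ii) *$\partial^cf$ is strongly pseudo monotone on $K$ with $\beta$;*

(iii) *$f$ is sharply pseudo convex on $K$ with $\beta$.*

**Proof.** Below, $u$ is a unit vector, $r>0$, and $y,y+ru\in K$. Statement (ii) means that
$$f^0(y;u)\ge0\quad\text{implies}\quad f^0(y+ru;-u)\le-\beta r. \tag{4.1}$$

Assume (i). Then $\partial^cf$ is quasi monotone on $D$, so $f^0=\sigma$ by Proposition 2.4. By Lemma 2.1, the conclusion of (4.1) holds whenever $f^0(y;u)>0$. Integration along the ray then shows that
$$f^0(y;u)>0\quad\text{implies}\quad f(y+ru)\ge f(y)+\beta r^2/2. \tag{4.2}$$

We claim that $f$ is not constant on any segment $[z-ru,z+ru]\subset K$. Otherwise, continuity and (4.2) would give $f^0(z';u')\le0$ for all $z'$ near $z$ and all unit $u'$ near $u$ or $-u$. These $u'$ generate $X$ as a convex cone, so $\partial^cf=\{0\}$ near $z$. Two points of $D$ near $z$ would then violate (i).

Now let $f^0(y;u)=0$. For $0<\delta<r$ we have $f^0(y+\delta u;-u)\le0$, since otherwise the case already proved would give $f^0(y;u)\le-\beta\delta$. So $f$ is non-decreasing along $[y,y+ru]$. By the claim, $f^0(y+\delta u;u)>0$ for some arbitrarily small $\delta>0$. Hence $f^0(y+ru;-u)\le-\beta(r-\delta)$. Letting $\delta\to0$ proves (ii). The implication from (ii) to (i) is trivial.

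Assume (ii), and let $x=y+ru$ with $f^0(y;u)\ge0$. Integrating (4.1) gives
$$f(x)-f(x+t(y-x))\ge\int_{(1-t)r}^r\beta\rho\,d\rho=\beta t(1-t/2)r^2,$$
which implies (iii).

Finally, assume (iii) and let $f^0(y;u)\ge0$. Dividing by $t$ and letting $t\downarrow0$ in Definition 4.1 shows that
$$\tfrac{d}{d\rho}f(y+\rho u)\ge\beta\rho\quad\text{for almost every }\rho>0\text{ with }y+\rho u\in K. \tag{4.3}$$
Fix $\delta\in(0,r)$. By (4.3) and continuity, $f(y'+\delta u)>f(y')$ for all $y'$ near $y$. Thus $f^0(\cdot\,;u)>0$ at some point of $[y',y'+\delta u]$. Applying (4.3) from that point gives $\frac d{d\rho}f(y'+\rho u)\ge\beta(\rho-\delta)$ for almost every admissible $\rho>\delta$. Therefore $f^0(y+ru;-u)\le-\beta(r-\delta)$, and (4.1) follows. □

## 5. Quasi convexity and quasi monotonicity on a subset

We now prove the main theorem and show in what sense its hypothesis is optimal. Recall that $f$ is *quasi convex* if $f(z)\le\max\{f(x),f(y)\}$ whenever $x,y\in K$ and $z\in[x,y]$.

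**Theorem 5.1.** *Let $\Sigma(D)$ meet every wedge. A locally Lipschitz function $f$ is quasi convex on $K$ if and only if $\partial^cf$ is quasi monotone on $D$.*

The case $D=K$ is [8, Theorem 5.2]; see also [4,14]. We include the standard arguments for that case, because the proof in [8] relies on its Proposition 5.1, which fails for $f(t)=\min\{t,0\}$ at $y=0$, $x=1$.

**Proof.** Let $\partial^cf$ be quasi monotone on $D$. By Proposition 2.4 and Lemma 2.1, it is quasi monotone on $K$. If $f(z)>\max\{f(x),f(y)\}$ for some $z\in(x,y)$, there are $p\in(x,z)$ and $q\in(z,y)$ with $f^0(p;y-x)>0$ and $f^0(q;x-y)>0$. This contradicts quasi monotonicity at $p,q$.

Conversely, let $f$ be quasi convex, and suppose that $f^0(x;y-x)>0$ and $f^0(y;x-y)>0$. The definition of $f^0$ and the Lipschitz property give $x_n\to x$, $y_n\to y$ and $t_n,t_n'\downarrow0$ such that, for large $n$,
$$f(x_n+t_n(y_n-x_n))>f(x_n),\qquad f(y_n+t_n'(x_n-y_n))>f(y_n).$$
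Quasi convexity then yields both $f(y_n)>f(x_n)$ and $f(x_n)>f(y_n)$, which is impossible. □

The converses rest on the following construction. Defining a Lipschitz function by an extremal problem over curves follows the idea of the width functions of Alberti, Csörnyei and Preiss [3].

**Lemma 5.2.** *Let $X=\mathbb R^2$, and suppose that some non-zero vector is not free for $D$. Then there are $e\in X^*\setminus\{0\}$ and a locally Lipschitz $f$ on $K$ that is not quasi convex and satisfies $\partial^cf(x)\subset(0,\infty)e$ for all $x\in D$. In particular, $\partial^cf$ is quasi monotone on $D$.*

**Proof.** After an affine change of coordinates, (2.1) fails for the segment $[0,e_1]\subset K$, some open $U\supset D$ and some $\varepsilon>0$.

A *staircase* is a path in $K$ made of horizontal and vertical segments. Its *cost* is the total length of its vertical segments, plus the total measure of the parts of its horizontal segments outside $U$. Let $h(p)$ be the infimum of the costs of staircases from $0$ to $p$. Then $h$ is locally Lipschitz and $h(0)=0$. On each axis-parallel square in $U\cap K$,
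$$|h(p)-h(q)|\le|p_2-q_2|. \tag{5.1}$$

We claim that $h(e_1)>0$. Otherwise, for any $\delta>0$ there is a staircase from $0$ to $e_1$ of cost less than $\delta$. For $t\in[0,1]$, let $w(t)$ be the ordinate of its first point with abscissa $t$. Then $w$ is a step function of total variation less than $\delta$, with $w(0)=0$ and
$$|\{t:(t,w(t))\notin U\}|<\delta .$$
Replace the jumps of $w$ by affine pieces over intervals of total length less than $\delta$. This gives a continuous $\tilde w$ with $\tilde w(0)=0$ and $\int_0^1|\tilde w'|<\delta$. For small $\delta$, the path $t\mapsto(t,\tilde w(t))$ lies in $K$ and satisfies (2.1). This contradiction proves the claim.

Define
$$f(p)=\min\{h(p),\,h(e_1)-h(p)\}+2p_2 .$$
By (5.1), $\partial^cf\subset\{0\}\times[1,3]$ on $U\cap K$. Also $f(0)=f(e_1)=0$, while $f$ takes the value $h(e_1)/2>0$ on $[0,e_1]$. So $f$ is not quasi convex. □

**Theorem 5.3.** *Let $X=\mathbb R^2$. For an arbitrary set $D\subset K$, the following are equivalent:*

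(i) *$D$ tests quasi convexity;*

(ii) *every non-zero vector is free for $D$;*

(iii) *$\Sigma(D)$ meets every wedge.*

**Proof.** Lemma 5.2 shows that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 5.1. □

**Theorem 5.4.** *Let $X$ be any Banach space with $\dim X\ge2$, and let $S$ be a direction set.*

(i) *A grid with direction set $S$ tests quasi convexity if and only if $S$ meets every wedge.*

(ii) *All sets $D\subset K$ with $S\subset\Sigma(D)$ test quasi convexity if and only if $S$ meets every wedge.*

**Proof.** The "if" parts follow from Theorem 5.1. Suppose that $S$ misses the wedge $\{a>0,\ b>0\}$. Since $S=-S$, we have $a(s)b(s)\le0$ on $S$. So the surjection $P=(a+b,\,a-b):X\to\mathbb R^2$ satisfies $|(Ps)_1|\le|(Ps)_2|$ on $S$. It therefore maps each line parallel to a vector of $S$ into a line
$$x_1=mx_2+c,\qquad|m|\le1. \tag{5.2}$$

Let $\Lambda$ be any countable union of such lines, written as $\{\ell_i=0\}$ with $\ell_i(x)=x_1-m_ix_2-c_i$. We claim that $e_1$ is not free for $\Lambda\cap P(K)$ in the open convex set $P(K)$. After a translation and a dilation, we may assume that $[0,e_1]\subset P(K)$. Give $\mathbb R^2$ the norm $|x_1|+|x_2|$, and put
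$$U=\bigcup_i\{|\ell_i|<\delta_i\},\qquad\delta_i>0,\quad\sum_i\delta_i\le\tfrac18 .$$

Let $\gamma$ be a path with $\int_0^1\|\gamma'-e_1\|<1/10$. Let $A$ be the set of $t\in[0,1]$ such that the mean of $\|\gamma'-e_1\|$ over every subinterval containing $t$ is at most $1/2$. The one-dimensional Hardy–Littlewood maximal inequality, with constant $2$, gives $|[0,1]\setminus A|\le2/5$. For $t,t'\in A$,
$$|\ell_i(\gamma(t))-\ell_i(\gamma(t'))|\ge|t-t'|/2 .$$
Thus $\{t\in A:|\ell_i(\gamma(t))|<\delta_i\}$ has diameter at most $4\delta_i$. Consequently $|\gamma^{-1}(U)|\le2/5+1/2=9/10$. So (2.1) fails with $\varepsilon=1/10$, which proves the claim.

Let $f$ and $e$ be given by Lemma 5.2 on $P(K)$. Then $f\circ P$ is not quasi convex on $K$. On $K\cap P^{-1}(\Lambda)$ its subdifferential lies in $(0,\infty)(e\circ P)$, so it is quasi monotone there. Hence no subset of $K\cap P^{-1}(\Lambda)$ tests quasi convexity. Every grid with direction set $S$ lies in such a set, which proves (i).

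For (ii), let $\Lambda$ consist of all lines (5.2) with rational $m$ and $c$, and put $D=K\cap P^{-1}(\Lambda)$. The ends of a segment in $K$ parallel to $s\in S$ can be moved slightly so that their images lie on one of these lines. The new segment lies in $D$. Hence $S\subset\Sigma(D)$, although $D$ does not test quasi convexity. □

**Example 5.5.** Let $X$ have a finite or Schauder basis $(e_i)$, and let $\mathcal Q$ be the set of its finite rational combinations. Let $D_k$ be the part in $K$ of the union of the lines $q+\mathbb Rs$, where $q,s\in\mathcal Q$ and $s\ne0$ has at most $k$ non-zero coordinates.

(a) The grid $D_1$ tests convexity by Theorem 3.1. It does not test quasi convexity, since its directions miss the wedge $\{x_1>0,\ x_2>0\}$.

(b) The grid $D_2$ tests quasi convexity. Indeed, two independent functionals remain independent on some $\operatorname{span}\{e_i,e_j\}$, so their wedge contains a rational vector of that plane. Every pair of coordinates is needed: if the lines along which both $x_i$ and $x_j$ vary are omitted, the remaining directions miss $\{x_i>0,\ x_j>0\}$.

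(c) Let $K=X=\mathbb R^3$, let $C$ be a compact set of irrationals with $|C|>0$, and put
$$f(x)=\varphi_C(x_1)+\varphi_C(x_2)+\varphi_C(x_3),\qquad v=(1,1,1).$$
Every point of $D_2$ has a rational coordinate, so $\sigma(\cdot\,;v)\le2$ for $D=D_2$. But $f^0(tv;v)=3$ at each density point $t$ of $C$. Thus Proposition 2.4 fails without its monotonicity hypothesis. By Lemma 2.2, $v$ is not free for $D_2$. So condition (ii) of Theorem 5.3 is not necessary in $\mathbb R^3$.

**Remark 5.6.** Grids have $\sigma$-finite one-dimensional Hausdorff measure $\mathcal H^1$, and this cannot be improved to finite measure. If $\mathcal H^1(D)<\infty$, then $\mathcal H^1(D\cap B(x_0,r))<r$ for some ball in $K$, because $K$ contains at least a constant multiple of $r^{-2}$ separated balls of small radius $r$. Hence some compact $C\subset(0,r)$ with $|C|>0$ contains no distance from $x_0$ to a point of $D$. The function $-\varphi_C(\|x-x_0\|)$ is constant near each point of $D$ and is not quasi convex. So $D$ tests neither convexity nor quasi convexity.
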